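\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{paralist}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rk}{\operator{R}}
\renewcommand{\rk}{\operatorname{R}}
\newcommand{\ark}{\widetilde{\operatorname{R}}}
\newcommand{\Lag}{\mathcal{L}}

\begin{document}
\title{``Lesser Fleas'': Lower Bounds for Algebraic Counting of\\
Small Weighted Subgraphs in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{quotation}
\emph{Great fleas have little fleas upon their backs to bite 'em,}

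\emph{And little fleas have lesser fleas, and so ad infinitum.}

\emph{(Augustus De Morgan, A Budget of Paradoxes)}
\end{quotation}

\begin{abstract}
Let $H$ be a fixed graph, and let each of $n$ fully connected nodes hold the
weights of its incident edges. How many rounds does it take to compute the total
weight of the copies of $H$? We study this question for \emph{algebraic}
algorithms. Their messages are real numbers, their nodes apply arbitrary smooth
functions at no cost, and they must be correct on an open set of real weights.
The standard counting algorithms, based on partitioning or on fast matrix
multiplication, are of this kind.

We prove that such algorithms need $n^{1-2/\omega-o(1)}$ rounds, where $\omega$
is the exponent of matrix multiplication, whenever $H$ has a certain planar graph
on eight vertices as a minor. This covers $K_d$ for all $d\geq 8$ and every
pattern of sufficiently large treewidth. The same bound holds for deciding, by
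polynomial operations and sign tests on real weights, whether the total weight is
at least~$1$. The bound is polynomial exactly if $\omega>2$. Assuming the recently
announced value $\omega=9/4$, it is $n^{1/9-o(1)}$, and we also obtain
$n^{1/21-o(1)}$ for $K_7$. Under a further assumption on rectangular matrix
multiplication we obtain a polynomial bound for $K_6$. None of these bounds
applies to algorithms that are correct only on unweighted graphs.
\end{abstract}

\section{Introduction}

In the congested clique, $n$ nodes exchange short messages in synchronous rounds,
and any two nodes can talk directly. Every cut of this network carries, in a
single round, as much data as its smaller side holds. Hence the usual route to
distributed lower bounds, which is to find a narrow cut, is closed. One of the
basic questions about the model is whether natural problems with a short answer
can nevertheless be hard in it.

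Dolev, Lenzen, and Peled~\cite{dlp} put forward small subgraphs as a candidate.
They showed that all copies of a $d$-vertex pattern can be listed, and thus
counted, in $\BO(n^{1-2/d}/\log n)$ rounds. For listing cliques this is optimal up
to polylogarithmic factors~\cite{fgko,ilg,prs}, because the output is so large
that some node must learn many edges. The argument fails once the output is a
single number, and indeed Censor-Hillel et al.~\cite{ckk} count triangles in
$n^{1-2/\omega+o(1)}$ rounds by distributing a fast algorithm for matrix
multiplication. For counting or detecting a fixed pattern, we know of no
superconstant lower bound; see the survey~\cite{survey}. Hard decision problems
exist by a counting argument, but they are not explicit~\cite{ks}.

Drucker, Kuhn, and Oshman~\cite{dko} explained this situation: the clique
simulates strong Boolean circuits, so explicit lower bounds would yield new
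circuit lower bounds. It is therefore natural to consider algebraic algorithms
first, as one does in the sequential setting. This is especially timely. The upper
bound $\omega\leq 9/4$ was proved in~\cite{openai}, and matching lower bounds have
now been announced. Bringmann and Gorbachev~\cite[Section~1]{bg} report two
preprints claiming that the dual exponent of matrix multiplication is at most
$1/2$, which implies $\omega>2$, and they quote the value $\omega=9/4$. We have
not checked these lower bounds, and we treat them as assumptions throughout.

However, a lower bound on the size of arithmetic circuits does not by itself bound
the number of rounds. Local computation is free, and a node that has received $n$
numbers can evaluate an arbitrary cubic form on them in no time. Communication
lower bounds in linear algebra usually avoid this difficulty by fixing the
sequential algorithm and bounding its schedules~\cite{bdhs,hk}. If nodes may
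compute whatever they like, the obvious attempt is to replace each node by a
circuit. Using the best bound that we know for arbitrary cubic forms, a
constant-round algorithm for triangles then gives only $\omega\leq 5/2$, which
contradicts nothing.

We get around this by turning the power of the nodes against them. Whatever the
hardest trilinear form is that a node could evaluate on $n$ numbers, a small
pattern can ask for a form of the same kind on $n^2$ numbers. If hardness grows
superlinearly with the dimension, then $n$ small copies cannot add up to one large
copy. We never need to know what the hardest form is. It suffices that it is at
least as hard as matrix multiplication.

\textbf{Detailed Contributions.}
All results concern the two kinds of algebraic algorithms defined in
Section~\ref{sec:model}. The first computes the total weight of the copies of $H$
for real edge weights, and the second decides whether this weight is at least~$1$.
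In Section~\ref{sec:structure} we show that either kind forces the third
derivative of the counting polynomial to be, in an asymptotic sense, no harder
than a sum of one small tensor per node. In Section~\ref{sec:hard} we embed nearly
hardest tensors into small patterns. This gives our main result,
Theorem~\ref{thm:main}: if $H$ has as a minor the graph $H_0$ that consists of two
$4$-cliques joined by three disjoint edges, then $n^{1-2/\omega-o(1)}$ rounds are
necessary. In particular this holds for $K_d$ with $d\geq 8$ and for all patterns
of sufficiently large treewidth. Given $\omega>2$, these are to our knowledge the
first superconstant bounds for counting a fixed pattern in the clique that cover
algorithms based on fast matrix multiplication.

Section~\ref{sec:other} treats other cliques and other numbers of nodes. For
$K_7$ we obtain $n^{1/21-o(1)}$ rounds if $\omega=9/4$. For $K_6$ we obtain
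$n^{(\omega(1,1,3)-4)/6-o(1)}$ rounds, where $\omega(1,1,3)$ is the exponent of
multiplying a $k\times k$ by a $k\times k^3$ matrix; this is polynomial if
$\omega(1,1,3)>4$. For $K_9$ we prove a trade-off at every scale: if each node
handles at most $S\leq n^2$ numbers, then $(n^2/S)^{\omega/2}\,n^{-o(1)}$ nodes
are needed. We obtain no unconditional or $\omega$-based bound for $K_3$, $K_4$,
or $K_5$, and no bound for general algorithms on unweighted graphs.

Our tools are classical. We measure tensors by Strassen's asymptotic
spectrum~\cite{strassen}. That a single explicit family can capture the worst
asymptotic behavior of all tensors was shown by Kaski and Micha{\l}ek~\cite{km},
and Lemma~\ref{lem:closed} is due to Christandl et al.~\cite{chnvz}. What is new
here is the comparison of a tensor with the nodes' own computations, and the
embedding into patterns whose size does not depend on the tensor.

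\section{Model and Problem}\label{sec:model}

Let $V=\{1,\ldots,n\}$ and $N=\binom n2$. The input is a vector $w\in\R^N$ with
one weight for each pair of vertices. For a fixed graph $H$ we consider
\[
f_H(w):=\sum_{H'}\ \prod_{e\in E(H')}w_e,
\]
where $H'$ ranges over the subgraphs of the complete graph on $V$ that are
isomorphic to $H$. If $w$ is the indicator vector of a graph, then $f_H(w)$ is the
number of copies of $H$ in it. In the \emph{congested clique}, the nodes are the
elements of $V$, and each node initially knows the weights of its incident pairs.
In each round, each node may send $\BO(1)$ real numbers to each other node.

Our arguments use only the number of nodes and the amount of data at each node.
The following definition is in the spirit of Abelson's model of smooth
communication~\cite{abelson}.

\begin{definition}\label{def:smooth}
Let $\Omega\subseteq\R^N$ be nonempty and open, and let $f:\Omega\to\R$. Suppose
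that each coordinate of $w$ is given to at least one of $P$ nodes. A \emph{smooth
computation of $f$ on $\Omega$} is a finite sequence of real messages
$z_1,\ldots,z_M$, each with a fixed sender and receiver, such that:
\begin{compactenum}
\item $z_j=F_j(w,z)$, where $F_j$ depends only on the sender's inputs and on the
messages $z_i$, $i<j$, that the sender has received.
\item $F_j$ is infinitely differentiable on an open set that contains all its
arguments for $w\in\Omega$.
\item $z_M=f(w)$ for all $w\in\Omega$.
\end{compactenum}
The \emph{load} of a node is the number of its inputs plus the number of messages
that it sends or receives. A \emph{counting algorithm} for $H$ is an algorithm
that performs a smooth computation of $f_H$ on some nonempty open set.
\end{definition}

Nothing is required outside $\Omega$. The algorithm may thus branch on its input
or use randomness, as long as one of its branches is correct on an open set. If
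edge weights are sent in place of bits, the partition algorithm of~\cite{dlp} and
the triangle algorithm of~\cite{ckk} are counting algorithms in this sense.

\begin{remark}
The definition covers algorithms for integer weights whose degree is bounded.
Suppose that the communication pattern is fixed, all $F_j$ are real polynomials,
and the output has degree at most $W\geq1$ in each weight. If the algorithm is
correct on all multigraphs with edge multiplicities in $\{0,\ldots,W\}$, then its
output equals $f_H$ identically.
\end{remark}

We also consider a version with a single bit of output.

\begin{definition}\label{def:threshold}
A \emph{decision tree} is a finite tree whose leaves are labeled ``yes'' or
``no''. At each inner vertex, some node evaluates an arbitrary real polynomial in
its inputs and the messages it has received. It either sends the value to a node,
or the tree branches on the sign of the value, which all nodes learn for free.
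Loads are measured along each path from the root. A \emph{threshold algorithm} for
$H$ is a distribution on finitely many decision trees that, for every positive
$w\in\R^N$, decides whether $f_H(w)\geq1$ with error probability less than $1/2$.
\end{definition}

An \emph{algebraic algorithm} for $H$ is a counting algorithm or a threshold
algorithm. It has load $S$ if no node has load more than $S$. An algorithm with
$t\geq 1$ rounds in the congested clique has $P=n$ and $S\in\BO(nt)$. Algorithms
may be nonuniform, logarithms are binary, and hidden constants depend on $H$. Our
lower bounds hold for all sufficiently large~$n$.

\section{The Structure of Algebraic Algorithms}\label{sec:structure}

We first recall how to measure the hardness of a trilinear form. We then bound, in
this measure, what an algorithm with few nodes and small load can compute.

\subsection{Measuring tensors}

A \emph{tensor} is a complex trilinear form $T(x,y,z)$. It has \emph{format} $q$
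if each of $x,y,z$ has at most $q$ coordinates. We call $T'$ a \emph{restriction}
of $T$ if $T'(x,y,z)=T(Ax,By,Cz)$ for linear maps $A,B,C$. The direct sum and the
Kronecker product are denoted by $\oplus$ and $\otimes$, the rank by $\rk(T)$, and
the \emph{asymptotic rank} by $\ark(T):=\lim_k\rk(T^{\otimes k})^{1/k}$.

A \emph{spectral point} is a map $\phi$ from tensors to nonnegative reals that
does not increase under restriction, is additive under $\oplus$, is multiplicative
under $\otimes$, and has value $1$ on the tensor $xyz$. Since $T+T'$ is a
restriction of $T\oplus T'$, we have $\phi(T+T')\leq\phi(T)+\phi(T')$. In
particular $\phi(T)\leq\rk(T)$. Moreover, $\phi(cT)=\phi(T)$ for $c\neq0$.

\begin{theorem}[Strassen~\cite{strassen}; see also~\cite{wz}]\label{thm:strassen}
For every tensor $T$, $\ark(T)$ is the maximum of $\phi(T)$ over all spectral
points $\phi$.
\end{theorem}

Let $E_{xy}:=(x_0y_0+x_1y_1)z$, and define $E_{yz}$ and $E_{xz}$ analogously. For
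a spectral point $\phi$, write $p_{xy}:=\log\phi(E_{xy})$, and likewise $p_{yz}$
and $p_{xz}$. The product $E_{xy}\otimes E_{yz}\otimes E_{xz}$ is the tensor of
$2\times2$ matrix multiplication. Hence Theorem~\ref{thm:strassen} expresses the
exponents of matrix multiplication over $\C$ as
\begin{equation}\label{eq:omega}
\omega=\max_\phi\,(p_{xy}+p_{yz}+p_{xz}),\qquad
\omega(1,1,3)=\max_\phi\,(p_{xy}+p_{yz}+3p_{xz}).
\end{equation}
We use the known bounds $2\leq\omega\leq 9/4$~\cite{openai} and
$\omega(1,1,3)\geq4$. For Theorem~\ref{thm:main}, the classical bound
$\omega\leq5/2$~\cite{cw} is enough.

\begin{definition}
The \emph{worst-case exponent} $\sigma_\phi$ of a spectral point $\phi$ is the
supremum of $\log\phi(U)/\log q$ over all $q\geq2$ and all nonzero tensors $U$ of
format $q$.
\end{definition}

Thus $\phi(U)\leq q^{\sigma_\phi}$ for every $U$ of format $q$. The upper bound in
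the next claim is Strassen's~\cite{strassen}.

\begin{claim}\label{cl:sigma}
Every tensor $U$ of format $q$ satisfies $\ark(U)\leq q^{2\omega/3}$. Every
spectral point $\phi$ satisfies
\[
\max\Big\{1,\ \frac{p_{xy}+p_{yz}+p_{xz}}2\Big\}\ \leq\ \sigma_\phi\ \leq\
\frac{2\omega}3 .
\]
\end{claim}
\begin{proof}
The lower bounds are witnessed by $xyz\oplus xyz$, of format $2$, and by
$E_{xy}\otimes E_{yz}\otimes E_{xz}$, of format $4$. For the upper bounds, first
let $q=2^\ell$. The tensor $(E_{xy}\otimes E_{xz})^{\otimes\ell}=\sum_{j,k}
x_{jk}y_jz_k$ restricts to $U$ by the substitution $x_{jk}:=\sum_iU_{ijk}x_i$.
Therefore $\phi(U)\leq q^{p_{xy}+p_{xz}}$. Multiplying this with its two cyclic
variants gives $\phi(U)^3\leq q^{2\omega}$. For general $q$, apply this to
$U^{\otimes m}$, which has format $2^{\lceil m\log q\rceil}$, and let $m$ tend to
infinity. Theorem~\ref{thm:strassen} completes the proof.
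\end{proof}

The following lemma lets us pass from the inputs on which an algorithm is correct
to all others. We include its short proof.

\begin{lemma}[\cite{chnvz}]\label{lem:closed}
Fix a format, a spectral point $\phi$, and a bound $B$. The set $\mathcal A$ of
tensors $T$ of this format with $\phi(T)\leq B$ is Zariski closed.
\end{lemma}
\begin{proof}
Let $T$ lie in the Zariski closure of $\mathcal A$. A linear functional that
vanishes on $U^{\otimes k}$ for all $U\in\mathcal A$ is a polynomial in $U$, so it
also vanishes on $T^{\otimes k}$. Hence $T^{\otimes k}$ is in the span of these
powers. If the format has $D$ coefficients, this span has dimension at most
$(k+1)^D$, as each coefficient of $U^{\otimes k}$ is a monomial of degree $k$ in
those of $U$. It follows that $\phi(T)^k\leq(k+1)^DB^k$ for all $k$, and thus
$\phi(T)\leq B$.
\end{proof}

\subsection{One small tensor per node}

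For a smooth function $f$, let $D^3f(w)$ be the tensor of its third partial
derivatives at $w$. We show that it splits into one small tensor per node, however
often the nodes interact. The proof is an instance of what perturbation theory
calls Wigner's $2n+1$ rule, and the multipliers in it are those of reverse
differentiation, as used by Baur and Strassen~\cite{bs}.

\begin{lemma}\label{lem:cubic}
Suppose that $f$ has a smooth computation on $\Omega$ with $P$ nodes and load $S$.
For every $w_0\in\Omega$, the tensor $D^3f(w_0)$ is a sum of $P$ restrictions of
tensors of format $S$. Consequently $\phi(D^3f(w_0))\leq PS^{\sigma_\phi}$ for
every spectral point $\phi$.
\end{lemma}
\begin{proof}
Treat the messages as independent variables, introduce a further variable $\mu_j$
for each of them, and set
\[
\Lag(w,z,\mu):=z_M+\sum_{j=1}^M\mu_j\big(F_j(w,z)-z_j\big).
\]
For $w\in\Omega$, let $z(w)$ be the messages that are actually sent. Define
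$\mu_M(w):=1$ and, for $j=M-1,\ldots,1$,
\[
\mu_j(w):=\sum_{i>j}\mu_i(w)\,\frac{\partial F_i}{\partial z_j}(w,z(w)).
\]
The map $v(w):=(z(w),\mu(w))$ is smooth. By construction, $\Lag(w,v(w))=f(w)$, and
all partial derivatives of $\Lag$ with respect to $z$ and $\mu$ vanish at
$(w,v(w))$.

Let $\tilde v$ be the affine map that agrees with $v$ to first order at $w_0$.
Since the derivatives just mentioned vanish, for $w$ near $w_0$ we have
\[
|\Lag(w,\tilde v(w))-f(w)|\in\BO\big(\|\tilde v(w)-v(w)\|^2\big)
\subseteq\BO\big(\|w-w_0\|^4\big).
\]
Hence $f$ and $w\mapsto\Lag(w,\tilde v(w))$ have the same third derivative at
$w_0$.

Now write $\Lag=z_M-\sum_j\mu_jz_j+\sum_p\Lag_p$, where $\Lag_p$ is the sum of
$\mu_jF_j$ over the messages $j$ sent by node $p$. After the affine substitution,
the first two terms have degree at most $2$, so they do not contribute. The
function $\Lag_p$ depends only on the inputs of $p$, the messages it receives, and
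the variables $\mu_j$ of the messages it sends. These are at most $S$ variables,
and each is replaced by an affine function of $w$. If $J_p$ is the linear part of
this substitution, then
\[
D^3f(w_0)(x,y,z)=\sum_{p=1}^P D^3\Lag_p\,(J_px,J_py,J_pz),
\]
where $D^3\Lag_p$ is taken at $(w_0,v(w_0))$ and has format $S$.
\end{proof}

\subsection{Threshold algorithms}

A threshold algorithm need not compute $f_H$. However, one of its tests must
vanish where the answer changes, and this turns out to be enough.

\begin{lemma}\label{lem:threshold}
Suppose that $H$ has at least one edge and has a threshold algorithm with $P$
nodes and load $S$. Then there is a nonempty open set of $w\in\R^N$ on which
$\phi(D^3f_H(w))\leq15PS^{\sigma_\phi}$ for every spectral point $\phi$.
\end{lemma}
\begin{proof}
Write $f:=f_H$ and $\sigma:=\sigma_\phi$, and let $\Sigma$ be the set of positive
$w$ with $f(w)=1$. As $f$ is homogeneous, $w\cdot\nabla f(w)=|E(H)|\neq0$ on
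$\Sigma$. So $\Sigma$ is an analytic hypersurface.

Each test in each tree, composed with the messages on its path, is a polynomial in
$w$. Consider the finitely many such polynomials that are not identically zero.
Every $w\in\Sigma$ is a zero of one of them. Otherwise, for small $\eta>0$, the
yes-instance $w$ and the no-instance $(1-\eta)w$ would follow the same path in
every tree. A finite union of closed sets with empty interior has empty interior,
so one of the polynomials, say $g$, vanishes on a nonempty relatively open subset
of $\Sigma$.

Near a point of this subset, choose analytic coordinates of which the first is
$f-1$, and expand $g$ in powers of that coordinate. We get $g=(f-1)^m\,h$, where
$m\geq1$ and $h$ is analytic and not identically zero on $\Sigma$. Pass to an open
set $\Omega'$ that meets $\Sigma$ and on which $h$ has no zero. Then
$u:=|h|^{1/m}$ and $F:=(f-1)u$ are analytic on $\Omega'$.

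On $\Omega:=\Omega'\cap\{f>1\}$ we have $g\neq0$ and $F=|g|^{1/m}$. So $F$ has a
smooth computation on $\Omega$ with load $S+2$: send the messages on the path to
$g$, ignoring all tests, and let the testing node output $|g|^{1/m}$. By
Lemma~\ref{lem:cubic}, $\phi(D^3F(w))\leq P(S+2)^\sigma$ on $\Omega$. By continuity
and Lemma~\ref{lem:closed}, the same holds on $\Sigma\cap\Omega'$.

At a point of $\Sigma$, the product rule expresses $D^3F-u\,D^3f$ as a sum of six
terms. Each is a linear form in one argument times a bilinear form in the other
two, so it has rank at most $N$. As every input is held by some node, $N\leq PS$.
Using $1\leq\sigma\leq2$, we obtain on $\Sigma\cap\Omega'$ that
\[
\phi(D^3f(w))\leq P(S+2)^\sigma+6N\leq15PS^\sigma .
\]
Finally, $D^3f(cw)$ is a nonzero multiple of $D^3f(w)$ for $c>0$. The bound
therefore holds on the cone over $\Sigma\cap\Omega'$, which is open.
\end{proof}

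\begin{corollary}\label{cor:all}
Suppose that $H$ has at least one edge and has an algebraic algorithm with $P$
nodes and load $S$. Then $\phi(D^3f_H(w))\leq15PS^{\sigma_\phi}$ for every spectral
point $\phi$ and every $w\in\C^N$.
\end{corollary}
\begin{proof}
The map $w\mapsto D^3f_H(w)$ is polynomial. By Lemma~\ref{lem:closed}, the set of
$w\in\C^N$ that satisfy the bound is thus Zariski closed. By Lemma~\ref{lem:cubic}
or Lemma~\ref{lem:threshold} it contains a nonempty open subset of $\R^N$, so it
is all of $\C^N$.
\end{proof}

\section{Hard Instances on Eight Vertices}\label{sec:hard}

\subsection{Proof overview}

Fix $\phi$ and a tensor $U$ that nearly attains $\sigma=\sigma_\phi$. A power $T$
of $U$ of format $n^2$ has $\phi(T)\approx n^{2\sigma}$. If $T$ appears in a third
derivative of $f_H$, then Corollary~\ref{cor:all} yields
$n\,(nt)^\sigma\gtrsim n^{2\sigma}$, that is, $t\gtrsim n^{1-1/\sigma}$ rounds.

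To make $T$ appear, we put its three arguments on three disjoint edges of the
pattern and give all other edges constant weights. An edge can only relate two
indices, whereas $U$ relates three. We therefore write $U$ as a sum of rank-one
terms and let additional vertices range over these terms. A vertex has $\log n$
bits, and so it serves $\Theta(\log n)$ copies of $U$ at once. This is why the size
of the pattern does not depend on $U$. With only two additional vertices there is
not enough room for all the copies we want. We fill the remaining space with
matrix multiplication, which needs no additional vertex.

\subsection{From patterns to tensors}

For a graph $H$ and an integer $\nu$, assign a $\nu\times\nu$ table $X_{ij}$ to
each edge $ij$, and let
\[
Z_H:=\sum_{v\in\{1,\ldots,\nu\}^{V(H)}}\ \prod_{ij\in E(H)}X_{ij}(v_i,v_j).
\]

\begin{definition}
A tensor is \emph{$(H,\nu)$-expressible} if it is a restriction of a trilinear
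form obtained from $Z_H$ by fixing all but three tables to complex constants.
\end{definition}

The next lemma combines two standard reductions for subgraph counting
(cf.~\cite{cm}).

\begin{lemma}\label{lem:reduction}
Let $H$ have $d$ vertices, let $d\nu\leq n$, and let $H'$ be a minor of $H$ without
isolated vertices. If $H$ has an algebraic algorithm with $P$ nodes and load $S$,
then every $(H',\nu)$-expressible tensor $T$ satisfies
$\phi(T)\leq15\cdot2^{|E(H)|}\,PS^{\sigma_\phi}$ for every spectral point $\phi$.
\end{lemma}
\begin{proof}
We use only the conclusion of Corollary~\ref{cor:all}. Deleting the isolated
vertices of $H$ changes $f_H$ by a nonzero factor, so we may assume that there are
none.

The tensor $T$ is $(H,\nu)$-expressible. To see this, put identity matrices on a
spanning tree of each branch set of the minor, keep one edge of $H$ for each edge
of $H'$, and put all-ones matrices on the other edges. This turns $Z_H$ into a
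nonzero multiple of $Z_{H'}$.

Choose disjoint sets $V_i\subseteq V$ of size $\nu$ for $i\in V(H)$. For
$I\subseteq E(H)$, let $w^I$ have the weights $X_{ij}$ between $V_i$ and $V_j$ for
$ij\in I$, and weight zero elsewhere. By inclusion--exclusion,
$\sum_I(-1)^{|E(H)\setminus I|}f_H(w^I)$ is the total weight of those copies of $H$
that have an edge between $V_i$ and $V_j$ for every $ij\in E(H)$. Such a copy meets
all $d$ sets, so it has exactly one vertex in each. Therefore
\[
Z_H=\sum_{I\subseteq E(H)}(-1)^{|E(H)\setminus I|}f_H(w^I).
\]
Fix all tables but three, and call these $x,y,z$. Then
$w^I=w_0^I+A^Ix+B^Iy+C^Iz$ for a constant vector $w_0^I$ and linear maps
$A^I,B^I,C^I$. The part of $f_H(w^I)$ that is linear in each of $x,y,z$ equals
$D^3f_H(w_0^I)(A^Ix,B^Iy,C^Iz)$. Since the left-hand side is trilinear, it is a
signed sum of $2^{|E(H)|}$ such terms. Corollary~\ref{cor:all} applies to each.
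\end{proof}

\subsection{Embedding a nearly hardest tensor}

\begin{claim}\label{cl:block}
Let $\phi$ be a spectral point, $\kappa\geq2\omega/3$, and $\eta>0$. There are
positive integers $\ell$ and $r\leq(\kappa+\eta)\ell$ and a tensor $U$ of format
$2^\ell$ with $\phi(U)\geq2^{(\sigma_\phi-\eta)\ell}$ and $\rk(U)\leq2^r$.
\end{claim}
\begin{proof}
Choose $U_0$ of some format $q\geq2$ with $\phi(U_0)\geq q^{\sigma_\phi-\eta/2}$.
By Claim~\ref{cl:sigma}, $\rk(U_0^{\otimes m})\leq q^{(\kappa+\eta/2)m}$ for all
large $m$. Take $U:=U_0^{\otimes m}$, $\ell:=\lceil m\log q\rceil$, and
$r:=\lfloor(\kappa+\eta)\ell\rfloor$ for sufficiently large $m$.
\end{proof}

Let $H_0$ consist of the two $4$-cliques on $\{a_1,b_1,c_1,u_1\}$ and
$\{a_2,b_2,c_2,u_2\}$, together with the edges $a_1a_2$, $b_1b_2$, and $c_1c_2$.
This is a triangular prism with one vertex added inside each triangular face, so
it is planar.

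We store copies of $U$ in two ways. A \emph{hidden} copy keeps the index of its
rank-one term in an additional vertex. A \emph{carried} copy keeps it in the table
$y$, which then needs more room; these copies are used only in
Section~\ref{sec:other}. The following definition records how the bits of each
vertex are spent. Its numbers $g_1$ and $g_2$ are the fractions used for carried
and hidden copies.

\begin{definition}\label{def:layout}
Let $h\in\{0,1,2,3\}$ and $\kappa\geq2\omega/3$. An \emph{$(h,\kappa)$-layout}
consists of nonnegative reals $g_1,g_2,e_{xy},e_{yz},e_{xz}$ such that
\begin{align*}
g_1+g_2+e_{xy}+e_{xz}&\leq1, & \kappa g_1+g_2+e_{xy}+e_{yz}&\leq1,\\
g_1+g_2+e_{yz}+e_{xz}&\leq1, & 2\kappa g_2&\leq h.
\end{align*}
Its \emph{value} at a spectral point $\phi$ is
$v:=2\big((g_1+g_2)\sigma_\phi+e_{xy}p_{xy}+e_{yz}p_{yz}+e_{xz}p_{xz}\big)$.
\end{definition}

\begin{lemma}\label{lem:embed}
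Let $v$ be the value of an $(h,\kappa)$-layout at $\phi$, and let $\delta>0$. For
all sufficiently large $L$ there is a $(K_{6+h},2^L)$-expressible tensor $T$ with
$\phi(T)\geq2^{(v-\delta)L}$. If $h=2$, then $K_8$ can be replaced by $H_0$.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$ and take $U$, $\ell$, and $r$ from Claim~\ref{cl:block}.
Write
\[
U_{ijk}=\sum_{\tau\in\{0,1\}^r}\alpha(i,\tau)\,\beta(j,\tau)\,\gamma(k,\tau),
\qquad i,j,k\in\{0,1\}^\ell .
\]
Set $m_1:=\lfloor(1-\eta)g_1L/\ell\rfloor$,
$m_2:=\lfloor(1-\eta)g_2L/\ell\rfloor$, and $k_{xy}:=\lfloor e_{xy}L\rfloor$, and
define $k_{yz}$ and $k_{xz}$ likewise. Since $\kappa\geq1$, we have
$(\kappa+\eta)(1-\eta)\leq\kappa-\eta^2$, and hence
\begin{equation}\label{eq:fit}
rm_1\leq(\kappa-\eta^2)g_1L,\qquad rm_2\leq(\kappa-\eta^2)g_2L .
\end{equation}

Name the vertices $a_1,b_1,c_1,a_2,b_2,c_2,u_1,\ldots,u_h$. Each ranges over
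strings of $L$ bits, which we divide into fields. The three variable tables are
$x$ on $a_1a_2$, $y$ on $b_1b_2$, and $z$ on $c_1c_2$. For each side
$s\in\{1,2\}$ we install the following gadgets, on pairwise disjoint fields.
\begin{compactenum}
\item \emph{$m_2$ hidden copies.} Each has $\ell$-bit fields $i,j,k$ in
$a_s,b_s,c_s$, respectively, and an $r$-bit field $\tau$ in some additional vertex
$u$. It places the factors $\alpha(i,\tau)$, $\beta(j,\tau)$, and $\gamma(k,\tau)$
on the edges $a_su$, $b_su$, and $c_su$. Summing over $\tau$ gives $U$.
\item \emph{$m_1$ carried copies.} Each has $\ell$-bit fields $i$ in $a_s$ and $k$
in $c_s$, and an $r$-bit field $\tau$ in $b_s$. It places $\alpha(i,\tau)$ on
$a_sb_s$ and $\gamma(k,\tau)$ on $b_sc_s$. The resulting tensor
$\sum\alpha(i,\tau)\gamma(k,\tau)x_iy_\tau z_k$ restricts to $U$ by
$y_\tau:=\sum_j\beta(j,\tau)y_j$.
\item \emph{Three equality tests.} The first has a $k_{xy}$-bit field in each of
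$a_s$ and $b_s$, and places on $a_sb_s$ the indicator that the two fields agree.
This gives $E_{xy}^{\otimes k_{xy}}$. The other two give
$E_{yz}^{\otimes k_{yz}}$ on $b_sc_s$ and $E_{xz}^{\otimes k_{xz}}$ on $a_sc_s$.
\end{compactenum}
Each constant table is the product of the factors placed on its edge, an empty
product being~$1$.

The fields fit into $a_s$, $b_s$, and $c_s$ by Definition~\ref{def:layout}
and~\eqref{eq:fit}. An additional vertex holds $\lfloor L/r\rfloor$ fields.
By~\eqref{eq:fit} and $2\kappa g_2\leq h$, for large $L$ we have
\[
2m_2\leq h\,(1-\eta^2/\kappa)\,L/r\leq h\lfloor L/r\rfloor ,
\]
so the fields of the hidden copies fit as well. If $h=2$, we put those of side $s$
into $u_s$. Then only edges of $H_0$ carry factors.

Unused bits of the additional vertices multiply the form by a power of two. Unused
bits of the other vertices are removed by a restriction, which sets to zero every
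variable in whose index such a bit is $1$. Since the gadgets have disjoint fields,
what remains is their Kronecker product. It restricts to
\[
T:=\Big(U^{\otimes(m_1+m_2)}\otimes E_{xy}^{\otimes k_{xy}}\otimes
E_{yz}^{\otimes k_{yz}}\otimes E_{xz}^{\otimes k_{xz}}\Big)^{\otimes2}.
\]
By multiplicativity,
\[
\log\phi(T)\geq2\big((m_1+m_2)\ell(\sigma_\phi-\eta)+k_{xy}p_{xy}+k_{yz}p_{yz}
+k_{xz}p_{xz}\big)\geq(v-6\eta)L-\BO(\ell),
\]
where we used $g_1+g_2\leq1$ and $\sigma_\phi\leq2$. Choosing $\eta<\delta/6$
completes the proof.
\end{proof}

\begin{corollary}\label{cor:layout}
Let $v$ be the value of an $(h,\kappa)$-layout at $\phi$. Suppose that $H$ has
$K_{6+h}$ as a minor, or that $h=2$ and $H$ has $H_0$ as a minor. Then every
algebraic algorithm for $H$ with $P$ nodes and load $S$ satisfies
$PS^{\sigma_\phi}\geq n^{v-o(1)}$. In the congested clique, it needs
$n^{\rho-o(1)}$ rounds, where
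\[
\rho=\frac{v-1}{\sigma_\phi}-1 .
\]
\end{corollary}
\begin{proof}
Combine Lemmas~\ref{lem:reduction} and~\ref{lem:embed} with
$L:=\lfloor\log(n/|V(H)|)\rfloor$ and arbitrarily small $\delta$. For the second
statement, substitute $P=n$ and $S\in\BO(nt)$.
\end{proof}

\subsection{Deriving the bound on the number of rounds}

\begin{theorem}\label{thm:main}
Let $H$ be a fixed graph that has $H_0$ as a minor. In the congested clique, every
counting algorithm and every threshold algorithm for $H$, in the sense of
Definitions~\ref{def:smooth} and~\ref{def:threshold}, needs
$n^{1-2/\omega-o(1)}$ rounds.
\end{theorem}
\begin{proof}
By~\eqref{eq:omega} there is a spectral point $\phi$ with
$p_{xy}+p_{yz}+p_{xz}=\omega$. By Claim~\ref{cl:sigma}, $\sigma:=\sigma_\phi$ is
at least $\omega/2$. Take $h=2$, $\kappa=2\omega/3$, and the layout
\[
g_1=0,\qquad g_2=\frac3{2\omega},\qquad e_{xy}=e_{yz}=e_{xz}=\frac{1-g_2}2 .
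\]
All four constraints hold with equality. The value is
$v=2g_2\sigma+(1-g_2)\omega=3\sigma/\omega+\omega-3/2$. Using $\omega\leq5/2$ and
$\sigma\geq\omega/2$, Corollary~\ref{cor:layout} gives the exponent
\[
\rho=\frac3\omega-1-\frac{5/2-\omega}\sigma\ \geq\
\frac3\omega-1-\frac{5-2\omega}\omega\ =\ 1-\frac2\omega .\qedhere
\]
\end{proof}

\begin{corollary}
There is a constant $k_0$ such that the following holds. Let $H$ be a clique on at
least eight vertices, or any graph of treewidth at least $k_0$. If $\omega>2$, then
algebraic algorithms for $H$ need $n^{\Omega(1)}$ rounds in the congested clique.
If $\omega=9/4$, they need $n^{1/9-o(1)}$ rounds.
\end{corollary}
\begin{proof}
The graph $H_0$ is a subgraph of $K_8$. As it is planar, the graphs that exclude
it as a minor have bounded treewidth~\cite{rs}.
\end{proof}

\section{Other Cliques and Other Loads}\label{sec:other}

\subsection{Seven and six vertices}

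With fewer additional vertices, we combine two layouts. One is good when
$\sigma_\phi$ is small, because the nodes are then weak. The other is good when
$\sigma_\phi$ is large, because the copies of $U$ are then hard. In this section
$\kappa=3/2$, which is admissible since $\omega\leq9/4$. Parameters of a layout
that we do not mention are zero.

\begin{theorem}\label{thm:seven}
If $\omega=9/4$, then every algebraic algorithm for $K_7$ needs $n^{1/21-o(1)}$
rounds in the congested clique.
\end{theorem}
\begin{proof}
Choose $\phi$ with $p_{xy}+p_{yz}+p_{xz}=9/4$. Permuting the three arguments maps
spectral points to spectral points, so we may assume that $p_{xz}\geq3/4$. Let
$\sigma:=\sigma_\phi$ and $h=1$.

The layout $g_2=e_{xy}=e_{yz}=e_{xz}=1/3$ has value $2\sigma/3+3/2$. The layout
$g_1=4/9$, $g_2=1/3$, $e_{xz}=2/9$ has value at least $14\sigma/9+1/3$.
Corollary~\ref{cor:layout} yields the exponents
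\[
\rho_1=-\frac13+\frac1{2\sigma},\qquad \rho_2\geq\frac59-\frac2{3\sigma}.
\]
The larger of the two is at least $(4\rho_1+3\rho_2)/7\geq1/21$.
\end{proof}

\begin{theorem}\label{thm:six}
Every algebraic algorithm for $K_6$ needs $n^{(\omega(1,1,3)-4)/6-o(1)}$ rounds in
the congested clique.
\end{theorem}
\begin{proof}
Choose $\phi$ with $p_{xy}+p_{yz}+3p_{xz}=\omega(1,1,3)$, and let
$\sigma:=\sigma_\phi\leq3/2$ and $h=0$. The layouts $e_{xy}=e_{yz}=e_{xz}=1/2$ and
$g_1=2/3$, $e_{xz}=1/3$ yield the exponents
\[
\rho_1=\frac{p_{xy}+p_{yz}+p_{xz}-1}\sigma-1,\qquad
\rho_2=\frac13+\frac{2p_{xz}/3-1}\sigma .
\]
The larger of the two is at least
\[
\frac{\rho_1+3\rho_2}4=\frac{\omega(1,1,3)-4}{4\sigma}\geq
\frac{\omega(1,1,3)-4}6 .\qedhere
\]
\end{proof}

\begin{remark}
It is known that $\omega(1,1,3)\leq49/12$; see~\cite[Theorem~2.2]{bg}. If this
bound is tight, then Theorem~\ref{thm:six} gives $n^{1/72-o(1)}$ rounds.
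\end{remark}

\subsection{Nine vertices and arbitrary load}

With three additional vertices, the whole input can be filled with copies of $U$.
Let $\sigma^*:=\sup_\phi\sigma_\phi$. By Theorem~\ref{thm:strassen}, this is the
least exponent such that $\ark(U)\leq q^{\sigma^*}$ for all tensors $U$ of format
$q$. By Claim~\ref{cl:sigma}, $\omega/2\leq\sigma^*\leq3/2$.

\begin{theorem}\label{thm:nine}
Every algebraic algorithm for $K_9$ with $P$ nodes and load $S\leq n^2$ satisfies
\[
P\ \geq\ \Big(\frac{n^2}S\Big)^{\sigma^*}n^{-o(1)}\ \geq\
\Big(\frac{n^2}S\Big)^{\omega/2}n^{-o(1)} .
\]
In the congested clique, it needs $n^{1-1/\sigma^*-o(1)}$ rounds.
\end{theorem}
\begin{proof}
For $h=3$, the layout $g_2=1$ has value $2\sigma_\phi$. Apply
Corollary~\ref{cor:layout} with $\sigma_\phi$ arbitrarily close to $\sigma^*$.
\end{proof}

Thus the bound for $K_9$ is polynomial as soon as any single tensor has asymptotic
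rank larger than its format. The theorem also applies to massively parallel
computation with $p$ machines of memory $s$ and $t$ rounds. Regard each machine in
each round as a separate node of load $\BO(s)$, which passes its memory on as
messages. Algebraic algorithms for $K_9$ then need
$pt\geq(n^2/s)^{\omega/2}\,n^{-o(1)}$. If $\omega>2$, this excludes, for every fixed
$\varepsilon>0$, algorithms with $n^{o(1)}$ rounds, memory $n^{2-\varepsilon}$ per
machine, and total memory $n^{2+o(1)}$.

\subsection{Limits of the analysis}

Every third derivative of $f_H$ has format $N$, so its value at $\phi$ is at most
$n^{2\sigma_\phi}$. Consequently, Corollary~\ref{cor:all} cannot give an exponent
above $1-1/\sigma^*\leq1/3$ for any pattern, and Theorem~\ref{thm:nine} reaches
this limit. A gap to the $\BO(n^{1-2/d})$ rounds of the partition algorithm
remains.

For triangles we fall short. The form $Z_{K_3}$ is the tensor of matrix
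multiplication, so Lemma~\ref{lem:reduction} gives
$n^{(\omega-1)/\sigma^*-1-o(1)}$ rounds. This matches the algorithm of~\cite{ckk}
if $\sigma^*=\omega/2$, that is, if no tensor is asymptotically harder than matrix
multiplication. For $\omega=9/4$ it is polynomial only if $\sigma^*<5/4$, whereas
we know only $\sigma^*\leq3/2$.

\end{document}
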